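\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\idle}{\operatorname{idle}}
\newcommand{\eps}{\varepsilon}

\title{Carbon-Aware Scheduling with Job-Dependent Power:\\ One Unit of Speed per Valley}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The emissions of a job depend on when it runs and on how much power it draws. Chen, Dabas, Khuller and Rivkin recently showed that preemptive jobs with release times, deadlines and precedence constraints can be scheduled on one edge server at minimum carbon cost in polynomial time, provided that all jobs draw the same power. We ask what happens when the powers differ. The answer is governed by the number $V$ of valleys (local minima) of the carbon curve. On a server of speed $s>V$ that spends the same energy on each job, a polynomial-time algorithm meets all constraints at cost at most $s/(s-V)$ times the unit-speed optimum. Unless $P=NP$, this ratio is optimal for all fixed $V$ and $s>V$, and no constant ratio is possible for $s\leq V$, even for disjoint chains with a common window. The reduction uses exponentially spread numbers; under the Small Set Expansion Hypothesis, constant spread suffices on general DAGs. The speed threshold for constant ratios remains $V$ when jobs may be outsourced to an instantaneous cloud at fixed job-dependent costs. On any number of identical servers sharing one carbon curve, speed $s>4V$ gives ratio $s/(s-4V)$ without migration. When both $V$ and the number of servers are unbounded, no constant speed gives ratio $n^{1-\eps}$ for $n$ jobs unless $P=NP$, even with equal powers.
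\end{abstract}

\section{Introduction}

Electricity is cleaner at some hours than at others, and a scheduler that can delay work can exploit the difference. Chen, Dabas, Khuller and Rivkin~\cite{CDKR} model this for an edge server whose jobs have release times, deadlines and an arbitrary precedence DAG. They solve the edge-only problem exactly and give a fully polynomial-time approximation scheme when jobs can be sent to the cloud. Both algorithms ignore the DAG at first, apart from tightening the windows, and then repair the order by exchanging the time slots of related jobs. The repair is free because every job pays the same price for a slot.

{\bf Why does power matter?} A step that saturates an accelerator draws more power than a step that waits for a disk. Once this is modeled, the exchange is no longer free. Take two unit jobs, the first of power $1$ preceding the second of power $W$, and two unit slots of carbon cost $0$ and $1$, in that order. Ignoring the precedence constraint gives cost $1$, and the repair raises it to $W$.

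{\bf Informal Problem Formulation:} We give each job its own power and keep the rest of the model of~\cite{CDKR}. The resulting problem turns out to be inapproximable, so we measure its difficulty by speed augmentation~\cite{KP}. How much faster must the server be for an efficient algorithm to come close to the optimal emissions? We find that each valley of the carbon curve costs exactly one unit of speed. The number of jobs, the DAG and the number of distinct carbon levels do not enter the bound.

\subsection{Problem Definition and Notations}

There are $n$ jobs, partially ordered by a DAG, and a horizon $[0,H]$. We write $i\prec j$ when $i$ is a proper ancestor of $j$. Job $j$ has work $p_j>0$, a window $[r_j,d_j]\subseteq[0,H]$ and a \emph{power} $w_j>0$. It must run inside its window and cannot start before its ancestors finish. Preemption is free. The carbon cost $c(t)\geq0$ is constant on each of finitely many half-open intervals. All data are rational and written in binary.

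A server of speed $s$ runs one job at a time and does up to $s$ units of work per unit of time. One unit of the work of $j$ done at time $t$ costs $w_jc(t)$ \emph{at every speed}. Extra speed therefore adds capacity and gives no discount. We consider three variants.
\begin{enumerate}
\item In the \emph{edge-only} problem, one server runs every job.
\item In the \emph{cloud-outsourcing} problem, job $j$ may instead be executed entirely in the cloud at cost $\kappa_j\geq0$. This takes no time and no edge capacity, but the window and precedence constraints still apply.
\item In the \emph{multi-edge-server} problem, $m$ identical servers share the curve $c$, and no job runs on two servers at once. A schedule is \emph{without migration} if each job uses only one server.
\end{enumerate}
Setting all $w_j=1$ gives the models of~\cite{CDKR}. In each variant $\OPT$ is the optimal cost at unit speed. An \emph{$(s,\beta)$-algorithm} runs in deterministic polynomial time and, on every instance that is feasible at unit speed, returns a feasible speed-$s$ schedule of cost at most $\beta\cdot\OPT$.

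As in~\cite{CDKR}, the \emph{effective window} of $j$ is $[R_j,D_j]$, where $R_j=\max_{i\preceq j}r_i$ and $D_j=\min_{i\succeq j}d_i$. Every feasible schedule respects these windows. The release times, deadlines and breakpoints of $c$ cut the horizon into \emph{atomic intervals} $I_k=[\sigma_{k-1},\sigma_k)$, $k=1,\ldots,q$, with carbon costs $c_k$.

\begin{defn}[Valleys and periods]
Merge adjacent pieces of $c$ that have equal cost. A \emph{valley} is a piece that is cheaper than every adjacent piece, and $V$ is the number of valleys. Between each two consecutive valleys, cut the horizon at the start of the most expensive piece. This gives times $0=t_0<\cdots<t_V=H$. We call $[t_{h-1},t_h)$ \emph{period} $h$.
\end{defn}

Within a period, $c$ is first nonincreasing and then nondecreasing. Hence the times of a period at which $c(t)\leq\lambda$ form an interval, for every $\lambda$.

\subsection{Related Work}

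Without precedence constraints, the preemptive edge-only problem is a transportation problem; see Penn and Raviv~\cite{PR}. Fang et al.~\cite{Fang} study independent jobs with different power demands under time-of-use tariffs and prove that the non-preemptive version has no constant approximation unless $P=NP$. Chen and Zhang~\cite{CZ} use the number of valleys to separate easy from hard cases of non-preemptive problems. Schweisgut et al.~\cite{SBRM} give heuristics for carbon-aware workflows on parallel processors with a time-varying budget of green power.

The closest approximation results concern costs that only increase with time. Carrasco et al.~\cite{CIS} use speed augmentation for convex completion-time costs on one machine with precedence constraints. Kulkarni and Li~\cite{KL} obtain a constant ratio at constant speed for nondecreasing costs on identical machines. Under the Exponential Time Hypothesis they also show that no constant ratio is possible at unit speed. With such costs, finishing early never hurts. This fails for a carbon curve, and our lower bound shows that the constant-speed guarantee fails with it.

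Our rounding builds on $\alpha$-points~\cite{HSSW} with a random $\alpha$~\cite{CMNS}. Our NP-hardness proofs start from the balanced hypergraph coloring theorem of Guruswami and Lee~\cite{GL}. Guruswami, Ren and Tang~\cite{GRT} recently applied that theorem to makespan minimization with dedicated machines. We follow them in encoding a color by the delay of a chain. They use separate machines to check the hyperedges, whereas our main reduction has one machine and must fit all the checks into $V$ valleys.

\subsection{Key Results}

Our first two theorems determine the trade-off between speed and carbon on one server.

\begin{thm}\label{thm:alg}
For every rational $s>V$, the edge-only problem has an $\bigl(s,\frac{s}{s-V}\bigr)$-algorithm. Both $s$ and $V$ may be part of the input.
\end{thm}

\begin{thm}\label{thm:hard}
Fix an integer $V\geq1$ and a rational $s\geq1$. Unless $P=NP$, the edge-only problem with $V$ valleys has no $(s,\beta)$-algorithm in any of the following cases:
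\begin{enumerate}
\item[(a)] $s>V$ and $\beta$ is a constant smaller than $s/(s-V)$;
\item[(b)] $s=V$ and $\beta$ is any constant;
\item[(c)] $s<V$ and $\beta=2^{n^b}$ for any constant $b$.
\end{enumerate}
This holds even when the DAG is a union of disjoint chains and all jobs have the same window.
\end{thm}

The algorithm solves a linear program and confines each job to a window that holds a $1/s$ share of its fractional processing. The share is taken later and later as the periods go by, so that no window crosses a peak of the curve. The $V$ periods together use up $V/s$ of the range of the random threshold, which explains the ratio.

The instances in Theorem~\ref{thm:hard} contain exponentially spread numbers. The Small Set Expansion Hypothesis (SSEH; see~\cite{Man}) lets us avoid them. Some spread of the powers is necessary, by the second part of the next theorem.

\begin{thm}\label{thm:spread}
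\begin{enumerate}
\item[(a)] Assume SSEH and $P\neq NP$. Fix $V$, $s$ and a constant $\beta$, with $\beta<s/(s-V)$ if $s>V$. The edge-only problem on general DAGs has no $(s,\beta)$-algorithm, even with $V$ valleys, $3V$ carbon intervals, and constant ratios among the powers, among the work requirements, and among the nonzero carbon costs. These constants depend on $V$, $s$ and $\beta$.
\item[(b)] Let $\rho=\max_jw_j/\min_jw_j$. For every $V$ and every rational $s\geq1$, the edge-only algorithm of~\cite{CDKR}, run at speed $s$ with the powers ignored, is an $(s,\max\{1,\rho/s\})$-algorithm.
\end{enumerate}
\end{thm}

The lower bounds carry over to cloud outsourcing by making every $\kappa_j$ prohibitive. Outsourcing does not raise the speed threshold.

\begin{thm}\label{thm:cloud}
The cloud-outsourcing problem has an $\bigl(s,\frac{4sV}{(s-V)^2}\bigr)$-algorithm for $V<s\leq3V$, and an $\bigl(s,\frac{s}{s-2V}\bigr)$-algorithm for $s\geq3V$.
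\end{thm}

Two servers without migration are inapproximable at unit speed, even with equal powers~\cite[Section 4]{CDKR}. Speed $O(V)$ overcomes this for any number of servers, and constant speed does not.

\begin{thm}\label{thm:multi}
Consider the multi-edge-server problem, with $m$ part of the input.
\begin{enumerate}
\item[(a)] For $s>4V$ there is an $\bigl(s,\frac{s}{s-4V}\bigr)$-algorithm without migration, even if $\OPT$ may migrate.
\item[(b)] Fix $s\geq1$ and $\eps>0$. If $V$ is unrestricted, there is no $(s,n^{1-\eps})$-algorithm unless $P=NP$. This holds with or without migration, even for equal powers, a common window and $c(t)\in\{0,1\}$.
\end{enumerate}
\end{thm}

\subsection{Organization of the paper}

Section~\ref{sec:alg} gives the single-server algorithms, and Section~\ref{sec:hard} gives the single-server lower bounds. Section~\ref{sec:cloud} adds the cloud. Section~\ref{sec:multi} treats several servers.

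\section{Approximation on a single edge server}\label{sec:alg}

Call a family of windows $[a_j,b_j]\subseteq[R_j,D_j]$ \emph{monotone} if $i\prec j$ implies $a_i\leq a_j$ and $b_i\leq b_j$. The following standard fact reduces our task to choosing windows.

\begin{lem}\label{lem:edf}
Suppose that the windows are monotone and that, for all $a<b$, the jobs with windows inside $[a,b]$ have total work at most $s(b-a)$. Then we can find in polynomial time a speed-$s$ schedule that respects these windows and the DAG.
\end{lem}

\begin{proof}
Run preemptive earliest-deadline-first on the windows, breaking ties in topological order. The load condition implies that all deadlines are met~\cite{Horn}. If $i\prec j$, then $i$ is released no later than $j$ and has higher priority, so $j$ does not run until $i$ finishes.
\end{proof}

Let $x_{jk}\geq0$ be the fraction of job $j$ processed in $I_k$, with $x_{jk}=0$ unless $I_k\subseteq[R_j,D_j]$. We minimize $\sum_{j,k}w_jp_jc_kx_{jk}$ subject to
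\begin{align}
\textstyle\sum_kx_{jk}&=1&&\text{for all }j,\label{eq:one}\\
\textstyle\sum_jp_jx_{jk}&\leq|I_k|&&\text{for all }k,\label{eq:cap}\\
\textstyle\sum_{k'\leq k}x_{ik'}&\geq\textstyle\sum_{k'\leq k}x_{jk'}&&\text{for all }i\prec j\text{ and all }k.\label{eq:prec}
\end{align}
A feasible unit-speed schedule satisfies these constraints; for \eqref{eq:prec}, the left side is $1$ whenever the right side is positive. So the optimal value is at most $\OPT$.

Fix an optimal solution and spread each $x_{jk}$ uniformly over $I_k$. Let $F_j(t)$ be the fraction of $j$ done by time $t$, and write $F_j([a,b])=F_j(b)-F_j(a)$. These functions are continuous, and they are linear on atomic intervals. Hence
\begin{equation}\label{eq:F}
F_i\geq F_j\quad\text{for }i\prec j,\qquad\text{and}\qquad\sum_jp_jF_j([a,b])\leq b-a\quad\text{for }a<b.
\end{equation}

\subsection{Rounding with a rising threshold}

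Fix $0<\delta<1/V$ and $\alpha\in[0,1-V\delta]$, and put $\alpha_h=\alpha+h\delta$ for $h=0,\ldots,V$. Assign job $j$ to the period
\[
h(j)=\min\{h\geq1:F_j(t_h)\geq\alpha_h\},
\]
which exists because $F_j(t_V)=1$. Its window is given by
\[
a_j=\max\{t:F_j(t)\leq\alpha_{h(j)-1}\},\qquad b_j=\min\{t:F_j(t)\geq\alpha_{h(j)}\}.
\]

\begin{lem}\label{lem:win}
These windows are monotone, $F_j([a_j,b_j])=\delta$, and $[a_j,b_j]\subseteq[t_{h(j)-1},t_{h(j)}]$.
\end{lem}

\begin{proof}
Let $h=h(j)$. By minimality of $h$, or by $F_j(0)=0$ when $h=1$,
\begin{equation}\label{eq:sandwich}
F_j(t_{h-1})\leq\alpha_{h-1}<\alpha_h\leq F_j(t_h).
\end{equation}
Thus $t_{h-1}\leq a_j<b_j\leq t_h$, and continuity gives $F_j([a_j,b_j])=\delta$. Since $F_j(R_j)=0$ and $F_j(D_j)=1$, the window lies in $[R_j,D_j]$. If $i\prec j$, then $F_i\geq F_j$ gives $h(i)\leq h(j)$. Therefore $F_j(a_i)\leq F_i(a_i)\leq\alpha_{h(j)-1}$ and $F_i(b_j)\geq F_j(b_j)\geq\alpha_{h(i)}$. These inequalities imply $a_i\leq a_j$ and $b_i\leq b_j$.
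\end{proof}

\begin{lem}\label{lem:escape}
Fix a job $j$ and intervals $K_h=[u_h,v_h]\subseteq[t_{h-1},t_h]$, $h=1,\ldots,V$, which may be single points. The set of $\alpha$ for which $[a_j,b_j]\not\subseteq K_{h(j)}$ has measure at most $1-\sum_hF_j(K_h)$.
\end{lem}

\begin{proof}
Suppose that $h(j)=h$. If $a_j<u_h$, then $F_j(t_{h-1})\leq\alpha_{h-1}<F_j(u_h)$, by \eqref{eq:sandwich} and the definition of $a_j$. If $b_j>v_h$, then likewise $F_j(v_h)<\alpha_h\leq F_j(t_h)$. Both $\alpha_{h-1}$ and $\alpha_h$ are translates of $\alpha$. The two conditions therefore confine $\alpha$ to a set of measure at most $F_j([t_{h-1},t_h])-F_j(K_h)$. Summing over $h$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $\delta=1/s$. By Lemma~\ref{lem:win} and \eqref{eq:F}, the windows satisfy the hypothesis of Lemma~\ref{lem:edf} for every $\alpha$. Let $\gamma_j$ be the maximum of $c$ on $[a_j,b_j)$. The resulting schedule costs at most $\sum_jw_jp_j\gamma_j$.

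Choose $\alpha$ uniformly from $[0,1-V\delta]$. For $\lambda\geq0$, let $K_h$ be the closure of the set of times in period $h$ with $c(t)\leq\lambda$, or any single point of the period if there are none. This is an interval, and $[a_j,b_j]\subseteq K_{h(j)}$ implies $\gamma_j\leq\lambda$. By Lemma~\ref{lem:escape},
\[
\Pr[\gamma_j>\lambda]\leq\frac1{1-V\delta}\sum_{k:\,c_k>\lambda}x_{jk}.
\]
Integrating over $\lambda$ gives $\mathbb E[\gamma_j]\leq\frac{s}{s-V}\sum_kc_kx_{jk}$, so $\mathbb E\bigl[\sum_jw_jp_j\gamma_j\bigr]\leq\frac s{s-V}\OPT$.

The $O(nqV)$ numbers $F_j(\sigma_k)-h\delta$ cut the range of $\alpha$ into open cells. Within a cell, each $h(j)$ is constant, and so is the set of atomic intervals that meet $[a_j,b_j)$. Hence every $\gamma_j$ is constant on the cell. We try one $\alpha$ from each cell and return the cheapest schedule.
\end{proof}

\subsection{Powers of bounded spread}

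\begin{proof}[Proof of Theorem~\ref{thm:spread}(b)]
Let $\mathcal S$ be the schedule returned at speed $s$. Fix $\lambda$, and call an atomic interval \emph{cheap} if its cost is at most $\lambda$ and \emph{expensive} otherwise. By~\cite[Section 2.2]{CDKR}, $\mathcal S$ does the largest possible amount of cheap work among speed-$s$ allocations within the effective windows. Restoring precedence preserves this property, because it does not change the busy times.

Start from the jobs that do expensive work in $\mathcal S$. Repeatedly pass from a job to every cheap interval in its effective window, and from such an interval to every job that $\mathcal S$ runs in it. Let $A$ be the set of jobs reached, and let $g$ be the total length of the intervals reached. These intervals are fully used, since otherwise shifting work along an alternating path would increase the cheap work. So $\mathcal S$ does exactly $sg$ cheap work on $A$, while the unit-speed optimum does at most $g$.

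Let $x_j$ and $y_j$ be the expensive work of $j$ in $\mathcal S$ and in the optimum. Put $X=\sum_{j\in A}(x_j-y_j)^+$ and $Y=\sum_{j\in A}(y_j-x_j)^+$. Then $X\leq\sum_{j\in A}(p_j-y_j)\leq g$ and $Y-X\geq(s-1)g$, so $Y\geq sX$. With $B=\sum_{j\in A}w_j\min\{x_j,y_j\}$ we have
\[
\sum_jw_jx_j\leq B+X\max_jw_j,\qquad\sum_jw_jy_j\geq B+sX\min_jw_j.
\]
The first sum is thus at most $\max\{1,\rho/s\}$ times the second. The integrals of the two sums over $\lambda\geq0$ are the costs of the two schedules.
\end{proof}

\section{Hardness on a single edge server}\label{sec:hard}

We use the following result, in the form stated in~\cite[Lemma 3.5]{GRT}.

\begin{thm}[Guruswami and Lee~{\cite[Theorem 1.1]{GL}}]\label{thm:GL}
Fix integers $Q,K\geq2$ and $\eta>0$, and let $\nu=QK$. Given a $\nu$-uniform hypergraph on a vertex set $U$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: there is a $K$-coloring of $U$ in which every hyperedge has at most $Q+K-1$ vertices of each color.
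\item \textsc{No}: every set of at least $\eta|U|$ vertices contains a hyperedge.
\end{itemize}
\end{thm}

Fix $V$, $s$ and $0<\eta<1/(2V)$. If $s<V$, let $K=V$ and $g=1$. If $s\geq V$, choose integers $g\geq1$ and $K\geq2$ with $V/s-\eta\leq Vg/K<V/s$. In both cases $g/K<1/s$ and $Vg\leq K$. Take $Q$ so large that
\[
\varphi:=g(Q+K-1)/(QK)<1/s.
\]
In the \textsc{Yes} case, group the $Vg$ largest color classes into sets $U_1,\ldots,U_V$ of $g$ classes each. Every hyperedge has at most $\varphi\nu$ vertices in each $U_h$. Let $\omega$ be the fraction of vertices outside all of these sets. Then $\omega=0$ if $s<V$, and $\omega\leq1-V/s+\eta$ otherwise.

\subsection{The construction}

Let the hyperedges be $e_1,\ldots,e_\ell$, and put $N=V\ell$ and $\mu=(1-s\varphi)/2>0$. Choose integers $M\geq1+s/\mu$ and $L\geq\max\{2/\mu,N/\eta\}$. Let $P_i=M^{-i}$ for $1\leq i\leq N+1$.

\noindent\textbf{Jobs:} For $1\leq h\leq V$ and $1\leq r\leq\ell$, \emph{test} $i=(h-1)\ell+r$ belongs to \emph{layer} $h$. It consists of one job $(v,i)$ for each $v\in e_r$, with work $P_i/\nu$ and power $L^{2i-1}/P_i$. Each vertex also has a \emph{terminal job}, with work $P_{N+1}/|U|$ and power $L^{2N}/P_{N+1}$. The terminal jobs form layer $V+1$. The jobs of each vertex form a chain, in increasing order of $i$ and ending with the terminal job. Every window is the whole horizon.

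\noindent\textbf{Carbon curve:} For $h=1,\ldots,V$ in turn, append the following intervals to the timeline.
\begin{center}
\begin{tabular}{l|c|c}
interval & length & carbon cost\\
\hline
$T_i$, for $i=(h-1)\ell+1,\ldots,h\ell$ & $\varphi P_i$ & $L^{-2i}$\\
$Z_h$ & $\sum_{i>h\ell}P_i$ & $0$\\
$O_h$ & $1$ & $L^{-2h\ell}$
\end{tabular}
\end{center}
The cost rises from $Z_h$ to $O_h$ and falls at every other breakpoint, so the valleys are exactly $Z_1,\ldots,Z_V$. The total work is at most $1$, so the instance is feasible at unit speed. Its size is polynomial in the size of the hypergraph and in $\log L$.

Running all of test $i$ at carbon cost $L^{-2i}$ costs $1/L$, while running it at carbon cost $L^{-2(i-1)}$ costs $L$. Each terminal job run in $O_V$ costs $1/|U|$. Let $f_h$ be the right endpoint of $Z_h$, and let $f_0=0$.

\subsection{Proof of correctness}

\begin{lem}\label{lem:yes}
In the \textsc{Yes} case, $\OPT\leq\omega+N/L$.
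\end{lem}

\begin{proof}
Let $v\in U_h$. Run its jobs of each layer $h'<h$ in $O_{h'}$, each of its jobs $(v,i)$ of layer $h$ in $T_i$, and its jobs of each layer $h'>h$ in $Z_{h'-1}$. For a vertex outside all the sets $U_h$, run its jobs of each layer $h'\leq V$ in $O_{h'}$ and its terminal job in $O_V$. Ordering the jobs by their chain positions inside each interval respects the chains.

Interval $T_i$ receives at most $\varphi\nu$ jobs of work $P_i/\nu$, so they fit. Interval $Z_h$ has room for all of layer $h+1$, and $O_h$ has room for every job. Test $i$ runs at carbon cost at most $L^{-2i}$, so the tests cost at most $N/L$ in total. The terminal jobs cost $\omega$.
\end{proof}

\begin{lem}\label{lem:test}
Let test $i$ belong to layer $h$. A speed-$s$ schedule of cost less than $1$ does less than $(1-\mu/2)P_i$ of the work of test $i$ during $[f_{h-1},f_h]$.
\end{lem}

\begin{proof}
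The part of $[f_{h-1},f_h]$ from the start of $T_i$ onward has length at most
\[
\varphi P_i+\sum_{i'>i}P_{i'}\leq\Bigl(\varphi+\frac1{M-1}\Bigr)P_i.
\]
At speed $s$ it holds at most $(s\varphi+\mu)P_i=(1-\mu)P_i$ work. The earlier part of $[f_{h-1},f_h]$, if any, has carbon cost at least $L^{-2(i-1)}$. Doing $\mu P_i/2$ of the work of test $i$ there would cost at least $\mu L/2\geq1$.
\end{proof}

\begin{lem}\label{lem:no}
In the \textsc{No} case, every feasible speed-$s$ schedule costs at least $1-V\eta$.
\end{lem}

\begin{proof}
Take a schedule of cost less than $1$. Label each vertex with the least $h\in\{1,\ldots,V\}$ such that all its jobs of layer $h$ finish by $f_h$, if there is one. If $v$ has label $h>1$, one of its jobs of layer $h-1$ finishes after $f_{h-1}$. Hence a vertex with any label $h$ runs all its jobs of layer $h$ inside $[f_{h-1},f_h]$.

If all vertices of $e_r$ had label $h$, then all of test $(h-1)\ell+r$ would run inside $[f_{h-1},f_h]$, contrary to Lemma~\ref{lem:test}. So each label is used on fewer than $\eta|U|$ vertices. At least $(1-V\eta)|U|$ vertices are unlabeled. Their terminal jobs start after $f_V$ and therefore run in $O_V$.
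\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, an $(s,\beta)$-algorithm distinguishes the two cases whenever $\beta(\omega+N/L)<1-V\eta$. For $s\geq V$ we have $\omega+N/L\leq1-V/s+2\eta$, and taking $\eta$ small proves (a) and (b). For $s<V$ we have $\omega=0$. The number of jobs does not depend on $L$, so we may take $L>2N\cdot2^{n^b}$ with polynomially many bits. This proves (c).
\end{proof}

\subsection{Hardness with numbers of constant spread}

Manurangsi~\cite[Lemma 4]{Man} proves that, under SSEH and for every $\eta'>0$, it is NP-hard to distinguish the following cases for a hypergraph.
\begin{itemize}
\item \textsc{Yes}: the vertices can be split into two equal halves, each containing at least a $1/2-\eta'$ fraction of the hyperedges.
\item \textsc{No}: every set of at most half the vertices contains at most an $\eta'$ fraction of the hyperedges.
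\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:spread}(a)]
A speed-$s$ schedule is valid at every higher speed, so we may assume $s\geq V$. Choose $g$ and $K$ as before, with $K=2^t$ for an integer $t$. Let $\zeta=t\eta'$, and redefine $\varphi=g/K+2\zeta$ and $\mu=(1-s\varphi)/2$. Take $\eta'$ so small that $0<2\zeta\leq\min\{\eta,\mu/2\}$.

Let $U$ be the set of $t$-tuples of hyperedges. Call two tuples \emph{adjacent} if they intersect in every coordinate. In the \textsc{Yes} case, choosing a half in each coordinate gives $K$ disjoint classes, each of size at least $(1-2\zeta)|U|/K$. No two tuples from different classes are adjacent.

In the \textsc{No} case, any two subsets of $U$ of density greater than $t\eta'$ contain adjacent tuples, one from each. For $t=1$, each subset covers more than half the vertices, so the claim holds. For larger $t$, in each subset more than an $\eta'$ fraction of the first coordinates have a fiber of density greater than $(t-1)\eta'$. Choose two such coordinates that intersect, one for each subset, and apply induction to their fibers.

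Now use the construction above with $\ell=1$, $e_1=U$ and $\nu=|U|$. Replace the chains by an arc from the job of $u$ in layer $h$ to the job of $v$ in layer $h+1$, for all adjacent $u,v$ and all $h\leq V$. Since $N=V$, both $M$ and $L$ can be constants, and the instance has the form required by the theorem. Lemma~\ref{lem:test} did not use the arcs and still holds.

In the \textsc{Yes} case, form $U_1,\ldots,U_V$ from $g$ classes each. Schedule the tuples that belong to a class as in Lemma~\ref{lem:yes}. For a tuple in no class, run its job of layer $h\leq V$ in $T_h$ and its terminal job in $O_V$. Interval $T_h$ is avoided by $K-g$ classes, so its load is at most $\varphi P_h$. An arc could be violated only if its tail ran in $O_h$ and its head in $Z_h$. The two tuples would then lie in different classes, so there is no such arc. Hence $\OPT\leq1-V/s+3\eta$.

In the \textsc{No} case, take a speed-$s$ schedule of cost less than $1$. We show by induction that at most $\zeta|U|$ jobs of layer $h$ start before $f_{h-1}$. This is trivial for $h=1$. If it holds for $h\leq V$, then more than $\zeta|U|$ jobs of layer $h$ finish after $f_h$, by Lemma~\ref{lem:test} and $2\zeta\leq\mu/2$. None of their successors starts before $f_h$, and the adjacency property gives the claim for $h+1$. So all but $\zeta|U|$ terminal jobs run in $O_V$, and the cost is at least $1-\eta$. Taking $\eta$ small completes the proof.
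\end{proof}

\section{Approximation with cloud outsourcing}\label{sec:cloud}

Every schedule outsources the jobs with $R_j=D_j$. We remove these jobs, keeping the order $\prec$ and the effective windows on the others. Add variables $y_{jk}\geq0$, for $I_k\subseteq[R_j,D_j]$, with cost $\kappa_jy_{jk}$. Replace $x$ by $x+y$ in \eqref{eq:one} and \eqref{eq:prec}, and keep \eqref{eq:cap} unchanged.

This program is again a relaxation. For a job executed in the cloud at time $\theta_j$, set $y_{jk}=1$, where $\theta_j\in(\sigma_{k-1},\sigma_k]$ if $\theta_j>R_j$, and $\sigma_{k-1}=R_j$ otherwise. To check \eqref{eq:prec}, suppose that $i\prec j$ and that $j$ has mass in $I_1,\ldots,I_k$. Then $i$ finishes by $\sigma_k$ and $R_i\leq R_j<\sigma_k$, so all the mass of $i$ lies in these intervals.

Let $X_j$ and $Y_j$ be the cumulative functions of an optimal solution $(x,y)$, and let $F_j=X_j+Y_j$. The second inequality of \eqref{eq:F} now holds for $X_j$. Lemmas~\ref{lem:win} and~\ref{lem:escape} do not use that inequality, so they hold for $F_j$.

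\noindent\textbf{Rounding:} Choose $\xi\in(0,1]$ such that $\delta=(1+\xi)/s<1/V$, and compute $[a_j,b_j]$ and $\gamma_j$ as before. Let $z_h$ be the left endpoint of the valley of period $h$. Let $W_j$ be the smallest interval containing $[a_j,b_j]$ and $z_{h(j)}$. Extending a window toward the valley does not raise its largest carbon cost. Call $j$ \emph{eligible} if $X_j(W_j)\geq1/s$. Keep $j$ on the edge server if it is eligible and $w_jp_j\gamma_j\leq\kappa_j$, and outsource it otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:cloud}]
The windows $W_j\cap[R_j,D_j]$ of the kept jobs are monotone, and each holds $X_j$-mass at least $1/s$. So Lemma~\ref{lem:edf} schedules these jobs at speed $s$. Execute each outsourced job $j$ at the later of $R_j$ and the last completion time of a kept ancestor. The result is feasible, by~\cite[Section 3.1]{CDKR}.

Job $j$ pays at most $\pi_j$, where $\pi_j=\min\{\kappa_j,w_jp_j\gamma_j\}$ if $j$ is eligible and $\pi_j=\kappa_j$ otherwise. Fix $0\leq\lambda<\kappa_j$. Let $K_h$ be the closure of the set of times in period $h$ with $w_jp_jc(t)\leq\lambda$, or $\{z_h\}$ if there are none. In either case $z_h\in K_h$. If $\pi_j>\lambda$, then either $[a_j,b_j]\not\subseteq K_{h(j)}$, or $W_j\subseteq K_{h(j)}$ and $j$ is ineligible. Lemma~\ref{lem:escape} bounds the first possibility.

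For the second, fix $h$, and suppose that it occurs with $h(j)=h$ at two values $\alpha'\leq\alpha''$ of $\alpha$. Either window alone shows that $Y_j(K_h)\geq\delta-1/s=\xi/s$. Both windows contain $z_h$, so their union is an interval inside $K_h$. Its $F_j$-mass is at least $\alpha''-\alpha'+\delta$, and its $X_j$-mass is less than $2/s$. Therefore
\[
\alpha''-\alpha'\leq Y_j(K_h)+\frac{1-\xi}s\leq\frac{Y_j(K_h)}\xi.
\]
So these values of $\alpha$ have measure at most $Y_j(K_h)/\xi$. For uniformly random $\alpha$ we obtain
\[
(1-V\delta)\Pr[\pi_j>\lambda]\leq1-\sum_hF_j(K_h)+\frac1\xi\sum_hY_j(K_h)\leq\frac1\xi\Bigl(1-\sum_hX_j(K_h)\Bigr).
\]
The last bracket is the fraction of $j$ for which the program pays a price greater than $\lambda$. Its integral over $[0,\kappa_j)$ is at most the contribution of $j$ to the objective. Hence
\[
\mathbb E\Bigl[\sum_j\pi_j\Bigr]\leq\frac{\OPT}{\xi\,(1-(1+\xi)V/s)}.
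\]
Take $\xi=(s-V)/(2V)$ if $s\leq3V$, and $\xi=1$ otherwise. These choices give the two stated ratios.

On each cell from the proof of Theorem~\ref{thm:alg}, $X_j(W_j)$ is an affine function of $\alpha$. At most $n$ further cuts per cell therefore make every $\pi_j$ constant, and we again try one $\alpha$ from each cell.
\end{proof}

\section{Multi-edge-server scheduling}\label{sec:multi}

\subsection{An algorithm without migration}

We replace Lemma~\ref{lem:edf} by a list-scheduling lemma. Its proof extends a busy interval backward in time, in the manner of Baker~\cite{Baker}.

\begin{lem}\label{lem:list}
Suppose that the windows are monotone and have positive length. Suppose also that, for all $a<b$, the jobs with windows inside $[a,b]$ have total work at most $sm(b-a)/4$, and every chain of them has work at most $s(b-a)/4$. Then we can find in polynomial time a schedule without migration on $m$ speed-$s$ servers that respects the windows and the DAG.
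\end{lem}

\begin{proof}
Insert the jobs in order of $b_j$, breaking ties topologically. Job $j$ is ready at time $\hat r_j$, the maximum of $a_j$ and the completion times of its ancestors. Put $j$ on the server where it finishes first when it fills the idle time after $\hat r_j$ at full speed. Let $C_j$ be its completion time. Just before this insertion, and hence at all later stages, every server has at most $p_j/s$ idle time in $[\hat r_j,C_j]$.

Suppose that $j$ is the first job with $C_j>b_j$, and put $b=b_j$. Let $\idle(u,v)$ be the total idle time of the servers in $[u,v]$ just before $j$ is inserted, counting all negative times as idle. We claim that if $i=j$ or $i$ is already inserted, then
\begin{equation}\label{eq:chain}
\idle(a,C_i)\leq m(b-a)/4\quad\text{for some }a\leq a_i.
\end{equation}
Starting at $i$, repeatedly pass to an ancestor that completes at the ready time of the current job. Stop at a job $i'$ with $\hat r_{i'}=a_{i'}$, and let $a=a_{i'}$. The intervals from ready time to completion time along this chain cover $[a,C_i]$. All windows on the chain lie in $[a,b]$, so the bound on its work gives \eqref{eq:chain}.

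By \eqref{eq:chain} for $j$, some $t<b$ satisfies $\idle(t,b)\leq m(b-t)/2$. Let $t$ be the least such time. Consider an inserted job $i$ that runs during $(t,b)$ and has $a_i<t$. For the time $a$ given by \eqref{eq:chain}, minimality of $t$ yields
\[
m(b-a)/2<\idle(a,b)\leq m(b-a)/4+m(b-t)/2,
\]
so $b-a_i<2(b-t)$. The same bound is trivial if $a_i\geq t$. Thus all jobs running during $(t,b)$ have their windows in one interval of length less than $2(b-t)$. Their total running time is less than $m(b-t)/2$. But the servers are busy for at least that long in $[t,b]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(a)]
Replace the right side of \eqref{eq:cap} by $m|I_k|$. For every chain $\mathcal C$ and every $k$, add the constraint $\sum_{j\in\mathcal C}p_jx_{jk}\leq|I_k|$. Unit-speed schedules satisfy these constraints even with migration, and a longest-path computation separates them. Round as in Section~\ref{sec:alg} with $\delta=4/s$. Each window holds a $\delta$ fraction of its job, so the windows satisfy Lemma~\ref{lem:list}. The cost analysis and the derandomization are unchanged, and the ratio is $1/(1-4V/s)$.
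\end{proof}

\subsection{Hardness with equal powers}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(b)]
Apply Theorem~\ref{thm:GL} with $K>2s$, $\eta=1/K$, and $Q$ so large that $2s(Q+K)<\nu$. Let $u=|U|\geq\nu$, and name the colors $0,\ldots,K-1$. A \emph{round} is a list of all pairs $(e,x)$ of a hyperedge and a color. Concatenate $u(K-1)+1$ rounds, and number the resulting pairs $i=1,\ldots,N$.

Each vertex has $KN$ \emph{stages}, each consisting of $m\geq u$ independent jobs. If pair $i$ is $(e,x)$ and $v\in e$, then stage $Ki-x$ of $v$ is \emph{heavy}, and its jobs have work $1$. The jobs of all other stages have work $1/u$. Between consecutive stages of a vertex there is a \emph{separator} job of work $su+1$. It follows all jobs of the earlier stage and precedes all jobs of the later one.

The timeline has intervals $G_1,\ldots,G_{KN+K-1}$ of cost $0$, separated by intervals of cost $1$ and length $su+1$. Each $G_{Ki}$ has length $Q+K\leq u$, and every other $G_z$ has length $u$. All powers are $1$, and every window is the whole horizon.

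In the \textsc{Yes} case, let $\chi$ be the coloring. Run stage $z$ of $v$ in $G_{z+\chi(v)}$, with one job on each server. Run the separators in parallel in the intervals between. If pair $i$ is $(e,x)$, the heavy stages in $G_{Ki}$ belong to the vertices of $e$ with color $x$. They load each server by at most $Q+K-1$, and the other stages add at most $1$. Every other $G_z$ receives load at most $u$ per server. The schedule is feasible without migration, and it costs at most $C=uKN(su+1)$.

In the \textsc{No} case, suppose that a speed-$s$ schedule, possibly with migration, costs less than $m/(2u)$. Then every stage does more than half its work at cost $0$. For a fixed vertex, let $g_z$ and $g'_z$ be the indices of the first and last zero-cost intervals used by stage $z$. A separator takes more than $u$ time, so $g_{z+1}\geq g'_z+1$. Hence
\[
0\leq g_1-1\leq g'_1-1\leq g_2-2\leq\cdots\leq g'_{KN}-KN\leq K-1.
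\]
This sequence increases at most $K-1$ times. The rounds correspond to disjoint blocks of consecutive stages, so in some round the sequence of every vertex $v$ has a constant value $\chi(v)$. Some color $x$ is used on at least $u/K$ vertices, and so on all of some hyperedge $e$. Let $i$ be the number of $(e,x)$ in this round. Then $\nu$ heavy stages each do more than $m/2$ work in $G_{Ki}$. That interval holds only $sm(Q+K)<\nu m/2$ work, a contradiction.

The gap between the two cases is therefore at least $m/(2uC)$, while $n\leq2uKNm$. None of $u$, $K$, $N$ and $C$ depends on $m$. Taking $m$ to be a sufficiently large polynomial in the size of the hypergraph makes the gap exceed $n^{1-\eps}$.
\end{proof}

\section{Conclusions}

With equal powers, precedence constraints affect the single-server problem only through the effective windows. With job-dependent powers they set a sharp limit: unless $P=NP$, the best ratio at speed $s>V$ is $s/(s-V)$, and no constant ratio is possible at speed $s\leq V$. For cloud outsourcing we have determined the speed threshold, but not the best ratio above it. For several servers with job-dependent powers, the threshold lies between $V$ and $4V$. It would also be useful to know the exact trade-off when the power spread $\rho$ is small, where Theorems~\ref{thm:alg} and~\ref{thm:spread}(b) give incomparable bounds.

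\end{document}
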